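# Deep and Shallow Approximation Rates: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks with $n$ smooth units approximate $C^r$ functions of $d$ variables at the rate $n^{-r/d}$. Binary tree networks with $n$ units per node approximate compositional functions at the rate $n^{-r/2}$. We give a short proof of this theorem of Mhaskar, Liao and Poggio, including the shallow estimate that they quote from earlier work. The usual argument relies on the multivariate Jackson theorem and on a Baire category theorem. We replace the first by a direct induction on $r$, based on the fundamental theorem of calculus, and the second by Rolle's theorem. No result of approximation theory is assumed. The constants are explicit and independent of the activation function.

## 1 Introduction

How many units guarantee a given accuracy, and how many of them can be saved by depth? The main result of Mhaskar, Liao and Poggio (2016, Theorem 1) answers with two upper bounds, one for shallow networks and one for binary trees. The second follows quickly from the first, which they import, so nearly all of the work lies behind a citation. This paper proves both bounds from calculus and one identity for roots of unity. The argument runs as follows.

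- There is a nonnegative polynomial partition of unity $\{U_y\}$ of degree less than $m$ whose weight at $x$ lies on points $y$ at mean distance $O(1/m)$ from $x$.

- Write $f(x)=f(y)+\sum_i(x_i-y_i)g_{i,y}(x)$, where the $g_{i,y}$ have one derivative fewer than $f$. Approximate them by induction and average over $y$. Each derivative then gains a factor $O(1/m)$. This is the main simplification.

- The resulting polynomial is a limit of networks with $O(m^d)$ units. Only finitely many derivatives of the activation are involved, so Rolle's theorem supplies a suitable bias.

- In a tree, the errors add from level to level.

## 2 Previous work

The shallow estimate is due to Mhaskar (1996). Pinkus (1999, Theorem 6.8) gives a variant using ridge polynomials, and later accounts include Poggio et al. (2017) and Berner et al. (2021, Theorem 1.16). This line of proof, the simplest we know of, has three ingredients.

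1. Difference quotients in the weights produce monomials. The device appears for density in Leshno et al. (1993), and with a count of units in Mhaskar (1996).
2. There is a point at which no derivative of the activation vanishes. Mhaskar assumes this. For a smooth non-polynomial activation it is a theorem of Corominas and Sunyer Balaguer (1954), proved by Baire category.
3. Polynomials of degree $m$ approximate $C^r$ functions on the cube to within $O(m^{-r})$. This multivariate Jackson theorem is normally quoted. Its standard proofs transfer $f$ to a periodic function, bound the derivatives of that function, apply a trigonometric estimate of order $r$, and transfer back. Ding, He and Zhu (2026, Appendix D) give a recent derivation from the univariate periodic theorem.

Li, Mao and Xu (2026) obtain the same exponent in $L^2$ with better separated weights, for a class of analytic activations.

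We keep the first ingredient, and we follow Mhaskar, Liao and Poggio in propagating errors by a Lipschitz bound. Our partition of unity is a discretization of the classical Fejér–Korovkin kernel (see Rivlin, 1969). Discrete constructions for the first-order Jackson estimate have a long history (Szabados, 2006), and Drucker and de Wolf (2011) give a probabilistic one. The expansion of $f$ used above is Hadamard's lemma. Our contribution is the induction that combines these last two tools, which we have not found in the literature, together with the observation that the second ingredient is unnecessary. Everything we borrow is proved below.

## 3 Compositional functions

Fix a binary tree whose $d$ leaves carry the variables $x_1,\dots,x_d$. Place a function of two variables, called a *constituent*, at each of the $d-1$ internal nodes. Evaluating from the leaves to the root gives a *compositional function*, for instance

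$$
f(x_1,x_2,x_3,x_4)=h\big(h_1(x_1,x_2),\,h_2(x_3,x_4)\big).
$$

Let $L$ be the depth of the tree. Then $L\le d-1$, and $L=\log_2 d$ for the perfectly balanced tree. A *deep network* is a compositional function on the same tree whose constituents are shallow networks.

## 4 Main results

Let $I=[-1,1]$, let $\|\cdot\|$ be the maximum norm on the relevant cube $I^d$, and put $|x|_1=\sum_i|x_i|$. For a class $V$ of networks, write $\mathsf{dist}(f,V)=\inf_{g\in V}\|f-g\|$. The *degree* of a polynomial means its largest degree in any single variable. The zero polynomial has degree $-1$.

### 4.1 Deep and shallow neural networks

Given an activation $\sigma$, let $\mathcal S_n$ consist of the functions

$$
x\mapsto\sum_{j=1}^n a_j\,\sigma(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^d,\quad a_j,b_j\in\mathbb R .
$$

For an integer $r\ge1$, let $W_{r,d}$ consist of the $f\in C^r(I^d)$ with $\sum_{0\le|k|_1\le r}\|D^kf\|\le1$. Let $W_{H,r,2}$ consist of the compositional functions with all constituents in $W_{r,2}$. Let $\mathcal D_n$ consist of the deep networks with all constituents in the bivariate class $\mathcal S_n$.

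**Theorem 1.** *Suppose that $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, and let $n\ge1$.*

*(a) Every $f\in W_{r,d}$ satisfies*
$$
\mathsf{dist}(f,\mathcal S_n)<(10dr)^r\,n^{-r/d}. \tag{1}
$$

*(b) Every $f\in W_{H,r,2}$ satisfies*
$$
\mathsf{dist}(f,\mathcal D_n)\le 2L\,(20r)^r\,n^{-r/2}. \tag{2}
$$

This contains Theorem 1 of Mhaskar, Liao and Poggio, which leaves the constants unspecified and assumes that $\sigma$ is not a polynomial on any interval. The weaker hypothesis used here is that of Poggio et al. (2017). It admits a ReLU smoothed only near the origin.

### 4.2 Shallow networks

*Proof of (a).* Fix an integer $m\ge2$.

**Step 1.** *There are a finite set $Y\subset I^d$ and polynomials $U_y$, $y\in Y$, of degree less than $m$ such that, on $I^d$,*

$$
U_y\ge0,\qquad \sum_yU_y=1,\qquad \sum_yU_y(x)\,|x-y|_1\le\frac{5d}{m}. \tag{3}
$$

It suffices to treat $d=1$, since the products $U_{y_1}(x_1)\cdots U_{y_d}(x_d)$ then satisfy (3).

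Let $\omega$ run over the $m$-th roots of unity. Since $\sum_\omega\omega^j=0$ for $0<|j|<m$, we have

$$
\sum_\omega\Big|\sum_{k=1}^m c_k(\omega z)^k\Big|^2=m\sum_{k=1}^m|c_k|^2\qquad(|z|=1).
$$

Put $s_k=\sin(k\pi/m)$, so that $s_0=s_m=0$, $\sum_{k=1}^m s_k^2=m/2$ and $|s_k-s_{k-1}|\le\pi/m$. Applying the identity to $q(z)=\sum_{k=1}^m s_kz^k$ and to $(1-z)q(z)=\sum_{k=1}^m(s_k-s_{k-1})z^k$ gives

$$
\sum_\omega|q(\omega z)|^2=\frac{m^2}{2},\qquad
\sum_\omega|1-\omega z|^2\,|q(\omega z)|^2\le\pi^2. \tag{4}
$$

Define

$$
u_\omega(\cos\theta)=\frac{|q(\omega e^{i\theta})|^2+|q(\omega e^{-i\theta})|^2}{m^2}\ \ge 0 .
$$

The right side is an even trigonometric polynomial of degree less than $m$, so $u_\omega$ is an algebraic polynomial of degree less than $m$. For both signs,

$$
|\cos\theta-\operatorname{Re}\omega|\le|e^{\pm i\theta}-\bar\omega|=|1-\omega e^{\pm i\theta}|.
$$

Hence (4) gives, for $x\in I$,

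$$
\sum_\omega u_\omega(x)=1,\qquad\sum_\omega u_\omega(x)\,(x-\operatorname{Re}\omega)^2\le\frac{2\pi^2}{m^2}<\frac{25}{m^2}.
$$

Take $Y=\{\operatorname{Re}\omega\}$ and $U_y=\sum_{\operatorname{Re}\omega=y}u_\omega$. The Cauchy–Schwarz inequality gives (3).

**Step 2.** *Let $r\ge0$, and let $f\in C^r(I^d)$ satisfy $\|D^kf\|\le1$ whenever $|k|_1=r$. Then some polynomial $P$ of degree less than $rm$ satisfies $\|f-P\|\le(5d/m)^r$.*

For $r=0$ take $P=0$. For $r\ge1$ and $y\in Y$, integration along the segment from $y$ to $x$ gives

$$
f(x)=f(y)+\sum_{i=1}^d(x_i-y_i)\,g_{i,y}(x),\qquad
g_{i,y}(x)=\int_0^1(\partial_if)\big(y+t(x-y)\big)\,dt .
$$

Each differentiation under the integral contributes a factor $t\le1$. So $g_{i,y}\in C^{r-1}(I^d)$, and its derivatives of order $r-1$ are bounded by $1$. By induction there are polynomials $P_{i,y}$ of degree less than $(r-1)m$ with $\|g_{i,y}-P_{i,y}\|\le(5d/m)^{r-1}$. Set

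$$
P(x)=\sum_yU_y(x)\Big[f(y)+\sum_{i=1}^d(x_i-y_i)\,P_{i,y}(x)\Big]. \tag{5}
$$

Each bracket has degree at most $(r-1)m$, so $P$ has degree less than $rm$. By (3),

$$
|f(x)-P(x)|\le\sum_yU_y(x)\,|x-y|_1\Big(\frac{5d}{m}\Big)^{r-1}\le\Big(\frac{5d}{m}\Big)^{r}.
$$

**Step 3.** *For $N\ge1$, every polynomial of degree less than $N$ is a uniform limit on $I^d$ of networks in $\mathcal S_{N^d}$.*

Since $\sigma$ is not a polynomial, there is an open interval on which $\sigma^{(dN)}$ has no zero. By Rolle's theorem, each $\sigma^{(p)}$ with $0\le p\le dN$ has at most $dN-p$ zeros there. Choose $b$ in the interval and outside this finite set of zeros.

For $\delta>0$, let $V_\delta\subset\mathcal S_{N^d}$ be the linear span of the units $\sigma(b+\delta\, l\cdot x)$ with $l\in\{0,\dots,N-1\}^d$. For a smooth function $G$ of the weight $w$, put

$$
\Delta_iG(w)=\frac{G(w+\delta e_i)-G(w)}{\delta}=\int_0^1(\partial_iG)(w+t\delta e_i)\,dt .
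$$

Let $x_{i_1}\cdots x_{i_p}$ be a monomial in which each variable occurs fewer than $N$ times. Then

$$
\Delta_{i_1}\cdots\Delta_{i_p}\,\sigma(b+w\cdot x)\Big|_{w=0}
=x_{i_1}\cdots x_{i_p}\int_{[0,1]^p}\sigma^{(p)}\Big(b+\delta\sum_{j=1}^p t_jx_{i_j}\Big)\,dt ,
$$

where both sides mean $\sigma(b)$ if $p=0$. The left side lies in $V_\delta$. The right side, divided by $\sigma^{(p)}(b)\ne0$, tends uniformly to the monomial as $\delta\to0$. The same linear space $V_\delta$ serves all these monomials, so the claim follows by linearity.

**Choice of $m$.** If $n^{1/d}<2r$, the right side of (1) exceeds $1$ and the zero network suffices. Otherwise take $m=\lfloor n^{1/d}/r\rfloor\ge2$. Then $(rm)^d\le n$ and $m>n^{1/d}/(2r)$. Steps 2 and 3, with $N=rm$, give

$$
\mathsf{dist}(f,\mathcal S_n)\le(5d/m)^r<(10dr)^r\,n^{-r/d}.\qquad\square
$$

### 4.3 Deep networks

*Proof of (b).* Put $\varepsilon=(20r)^rn^{-r/2}$. For each constituent $h$, part (a) with $d=2$ gives $g\in\mathcal S_n$ with $\|h-g\|\le\varepsilon$. Since $\|h\|\le1$, the network $\tilde h=g/(1+\varepsilon)\in\mathcal S_n$ satisfies

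$$
\|\tilde h\|\le1,\qquad\|h-\tilde h\|\le\|h-g\|+\varepsilon\|\tilde h\|\le2\varepsilon .
$$

Replace every $h$ by $\tilde h$ to obtain a network in $\mathcal D_n$. For inputs in $I^d$, all values computed in either tree lie in $I$.

Suppose that a node receives $v\in I^2$ in the original tree and $\tilde v\in I^2$ in the network. Since $\|\partial_1h\|+\|\partial_2h\|\le1$,

$$
|h(v)-\tilde h(\tilde v)|\le|h(v)-h(\tilde v)|+|h(\tilde v)-\tilde h(\tilde v)|
\le\max_{i=1,2}|v_i-\tilde v_i|+2\varepsilon .
$$

The error is zero at the leaves and grows by at most $2\varepsilon$ per level. At the root it is therefore at most $2L\varepsilon$. $\square$

The division by $1+\varepsilon$ settles a point left implicit in the original proof: the inner networks must take values in the square on which the outer network is accurate.

For fixed $d$ and $r$, accuracy $\eta$ is thus guaranteed by $O(\eta^{-d/r})$ parameters in a shallow network. A network in $\mathcal D_n$ has $4(d-1)n$ parameters, so $O(\eta^{-2/r})$ suffice for a compositional target.

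## 5 Discussion

In one variable there is a classical induction on smoothness: approximate $f'$, integrate the approximant, and apply the first-order estimate to the remainder (see Rivlin, 1969). It does not carry over directly to several variables, because approximants to the partial derivatives need not form a gradient. Formula (5) multiplies the approximants by $x_i-y_i$ instead of integrating them, so they need not be compatible with each other.

As a result, $f$ never leaves the cube. Even the short Fourier-analytic proofs of Jackson's theorem, by smooth multipliers or iterated convolutions, first extend $f$ or make it periodic. Here no extension, change of variables in $f$, Fourier expansion of $f$ or higher-order kernel is needed. Trigonometry enters only in Step 1, a finite computation in one variable that involves neither $f$ nor $r$.

The polynomial (5) also has an interpretation, which the proof does not use. Iterating Hadamard's lemma gives the Newton form of Kergin interpolation (Kergin, 1980; Micchelli and Milman, 1980). So $P(x)$ is the expected value at $x$ of the interpolant of $f$ at $r$ independent nodes, each drawn with probabilities $U_y(x)$. Independence is the reason that a bound on the first moment suffices for every order of smoothness.

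Finally, the Baire category theorem served to find one bias that works for all $n$ at once. Theorem 1 allows the bias to depend on $n$, and then only finitely many points of an interval have to be avoided.
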